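# An Approximation Scheme and a Hardness Bound for Dynamic Profit Maximization of a Cognitive Mobile Virtual Network Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive virtual network operator prices its traffic, senses or leases $N$ channels, and divides a power budget among those that appear usable. Li, Huang and Li proved an $O(1/V)$ profit gap with $O(V)$ queues, provided that a two-stage stochastic selection problem is solved exactly in each slot. We show that their fast selection rule does not solve this problem, and we determine roughly what the guarantee costs to compute. We assume Shannon rates, conditionally independent channels with known sensing probabilities, and a solvable one-dimensional pricing problem. For one data queue, we attain the guarantee in time polynomial in the input size times $2^{\mathrm{poly}(V)}$ per slot. This holds even for nonidentical channels and for Markovian primary users whose last state is observed. A second algorithm is nearly linear in $N$, and its additional loss corresponds to 1.1 nats per slot over all channels together. Finally, our finite-horizon guarantee cannot be attained in time polynomial in both the instance size and $V$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

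## 1 Introduction

An operator without a spectrum license has two ways to obtain bandwidth. Leasing gives reliable channels at a fluctuating price. Sensing is usually cheaper, but its yield is random and its errors cause collisions with primary users. A cognitive mobile virtual network operator (C-MVNO) uses both [2].

Our starting point is the dynamic C-MVNO model of Li, Huang and Li [1]. Their main theorem gives the Profit Maximization Control (PMC) policy deterministic $O(V)$ queue bounds and an $O(1/V)$ profit gap. Its proof requires an optimal channel selection in every slot. They propose a threshold rule for this step, but the rule can be suboptimal even with two channels (Section 5.3.2). For nonidentical Markovian channels, their own algorithm is exponential in the number of sensing channels.

In this paper, we strengthen the theorem by attaching a running time to it. The orders $O(1/V)$ and $O(V)$ stay the same. Under the assumptions of Section 3, our contributions are as follows.

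- *An approximation scheme.* For one data queue, we solve the selection problem to within any $\delta$ nats in time polynomial in the input times $2^{\mathrm{poly}(1/\delta)}$. The error is absolute: it does not grow with the number of channels or with the total rate.
- *A nearly linear algorithm.* An error of 1.1 nats takes $O(NK\log N)$ operations, where $K$ bounds the number of options per channel. This extends to heterogeneous users with exclusive channel assignment.
- *A more general performance theorem.* The profit bound holds at every horizon and covers nonidentical and observed Markovian channels. In the collision bound, the maximum single-channel rate replaces the maximum total rate.
- *A lower bound for all policies.* Even with one queue and identical primary activity, the finite-horizon guarantee rules out time polynomial in the instance size and $V$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under the randomized Exponential Time Hypothesis (ETH), a factor $2^{V^{\Omega(1)}}$ is necessary.

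Section 2 reviews earlier work, and Sections 3 and 4 give the model and the problem. Section 5 presents the policy and the main theorems. Section 6 treats heterogeneous users, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Work

The relevant literature falls into three groups.

The first concerns stochastic network control. The drift-plus-penalty method and its tolerance of additive per-slot errors are presented by Neely [3]. Urgaonkar and Neely [4] used virtual queues for collision constraints. Other work improves the delay side of the tradeoff under structural assumptions, through LIFO service [5], learning [6], or state-dependent arrival control [7]. These results do not address the computation of a two-stage channel selection.

The second concerns power allocation. Yu and Lui [8] and Huang et al. [9] developed dual methods for multicarrier systems in which the available channels are known. Chung et al. [10] combined the choice of channels to sense with a modified water-filling. Thekumparampil et al. [11] proved that the water-filling value is submodular. General algorithms for a submodular reward minus a cost may, however, give up a constant fraction of the reward [12].

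The third concerns stochastic combinatorial optimization, and is closest in technique. Li and Deshpande [13] approximate a utility of one random sum by exponentials, an idea we borrow. Their error scales with the utility, and their polynomial's degree depends on the accuracy. Segev and Singla [14] give efficient schemes for probing with maximum and top-$r$ objectives; see also [15]. Normal approximation and linear programming have been used for stochastic knapsack problems [16], [17], and geometric rounding is standard in multiobjective optimization [18].

Our objective involves a continuum of dependent random sums and can be of order $N$. To our knowledge, neither the absolute-error guarantees nor the hardness result below was previously known.

## 3 System Model

Time is slotted and there are $N\ge2$ channels. At the start of slot $t$, the operator observes an exogenous state $\phi(t)$. It determines the gains, costs, probabilities and demand function below.

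### 3.1 Sensing and Leasing

The operator chooses one of at most $K$ options for each channel $i$. Option $k$ costs $C_{ik}\ge0$ and has three possible outcomes:

- With probability $a_{ik}$, the channel is reported usable and is idle.
- With probability $b_{ik}$, it is reported usable but is busy. This is a collision, recorded as $X_i(t)=1$.
- Otherwise, it is reported unusable.

Given the past, $\phi(t)$ and the decision, the outcomes have these probabilities and are independent across channels. Let $\xi_i$ indicate a report of "usable". Write $p_{ik}=a_{ik}+b_{ik}$ and $\omega_{ik}=a_{ik}/p_{ik}$, with $0/0=0$.

Skipping a channel is always allowed and has $C=a=b=0$. Leasing has $a=1$ and $b=0$. Sensing has $a=p_0(1-P_{fa})$ and $b=(1-p_0)P_{md}$, where $p_0$, $P_{fa}$ and $P_{md}$ are the idle, false alarm and missed detection probabilities. These may vary across channels. We let $\kappa<\infty$ bound $a_{ik}/b_{ik}$ over all states and all options with $b_{ik}>0$.

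### 3.2 Power Allocation

After seeing $\xi$, the operator chooses powers with $\sum_iP_i\le1$. A general budget reduces to this one by scaling the gains $h_i>0$. A channel that is reported usable and is idle carries $\ln(1+h_iP_i)$ nats. The total rate $r(t)$ is at most $r_{\max}$, and $\ln(1+h_i)\le\rho\le r_{\max}$ for every $i$.

### 3.3 Demand and Queuing Dynamics

The operator posts a price $q(t)\ge0$ and makes an admission decision $O(t)\in\{0,1\}$. The demand $A(t)\in[0,A_{\max}]$ has a known conditional mean $\bar A(q,\phi)$, which is zero for $q\ge q_{\max}$. The backlog obeys

$$Q(t+1)=(Q(t)-r(t))^++O(t)A(t),\qquad Q(0)=0.$$

### 3.4 State Process

Each $\phi(t)$ has the same law $\pi$, which the operator need not know. Given everything that happens before slot $t$, the law of $\phi(t+s)$ is within total variation distance $d_s$ of $\pi$. We assume $\tau=\sum_{s\ge0}d_s<\infty$. The i.i.d. model of [1] has $\tau=0$.

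## 4 Problem Formulation

If options $k_1,\dots,k_N$ are chosen, the profit is $R(t)=q(t)O(t)A(t)-\sum_iC_{ik_i}$. For a process $x(t)$, let $\overline x=\limsup_T\frac1T\sum_{t<T}\mathbb E\,x(t)$. Given collision tolerances $\eta_i\in[0,1]$, the problem is

$$\text{maximize }\overline R\quad\text{subject to}\quad\overline Q<\infty,\quad\overline{X_i}\le\eta_i\ \text{ for each sensing channel }i.$$

Let $R^*$ be the supremum over all causal policies, with no limit on computation.

Our running times count arithmetic operations, comparisons and evaluations of elementary functions. They exclude the one-dimensional pricing problem, which we assume is solved exactly, as in [1].

## 5 Approximate Profit Maximization Control Policy

### 5.1 Lyapunov Stochastic Optimization

As in [1], [4], each sensing channel has a virtual queue

$$Z_i(t+1)=(Z_i(t)-\eta_i)^++X_i(t),\qquad Z_i(0)=0.$$

Let $L=\frac12(Q^2+\sum_iZ_i^2)$ and $D=\frac12\big(r_{\max}^2+A_{\max}^2+\sum_i(1+\eta_i^2)\big)$, with sums over the sensing channels. Squaring the recursions gives

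$$L(t+1)-L(t)-VR(t)\le D+U(t),\tag{1}$$

where $V>0$ is a parameter and $U=Q(OA-r)+\sum_iZ_i(X_i-\eta_i)-VR$.

The conditional mean of $U$ separates into a pricing part and a channel part. For $Q>0$, put

$$c_{ik}=\frac{VC_{ik}+Z_ib_{ik}}Q,\qquad u_{ik}(P)=\omega_{ik}\ln(1+h_iP).$$

The channel part is minimized by a *plan* $\mathbf k=(k_1,\dots,k_N)$ that maximizes

$$F(\mathbf k)=\mathbb E\,G-\sum_ic_{ik_i},\qquad G=\max_{P\ge0,\ \sum P_i\le1}\ \sum_i\xi_iu_{ik_i}(P_i).\tag{2}$$

Let $F^*$ be the maximum. A *$\delta$-solver* returns a number $v\ge F^*-\delta$ and a possibly random plan with $\mathbb EF(\mathbf k)\ge v$.

In [1], all channels sensed in a slot must share one sensing technology. This restriction is handled by running the solver once per technology and keeping the output with the largest $v$.

### 5.2 The A-PMC Policy

Let $Q_{\max}=Vq_{\max}+A_{\max}$. In each slot, the Approximate PMC (A-PMC) policy performs two steps.

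*Revenue maximization.* As in [1], choose $q$ to maximize $(Vq-Q)\bar A(q,\phi)$. Admit traffic exactly when the maximum is positive.

*Cost minimization.* If $Q=0$, skip every channel. Otherwise, for each $i$ with $Z_i>\kappa\rho Q_{\max}$, delete the options with $b_{ik}>0$. Run a $\delta$-solver on the remaining options, carry out its plan, and water-fill.

### 5.3 Algorithms for the Cost Minimization Problem

#### 5.3.1 The Second Stage Problem

For a power price $\lambda>0$, define

$$y_{ik}(\lambda)=\Big(\omega_{ik}-\frac\lambda{h_i}\Big)^+,\qquad\psi_{ik}(\lambda)=\max_{P\ge0}\{u_{ik}(P)-\lambda P\}=\int_\lambda^\infty\frac{y_{ik}(s)}s\,ds.$$

The maximizer is $y_{ik}(\lambda)/\lambda$, so $y_{ik}$ is what the channel spends on power. It is nonincreasing and lies in $[0,1]$, whatever the gain. This bound is what makes our errors independent of $N$.

For a given plan, let $Y(\lambda)=\sum_i\xi_iy_{ik_i}(\lambda)$. Denote its mean by $\mu(\lambda)$ and its variance by $\sigma^2(\lambda)$, so that $\sigma^2\le\mu\le N$. Concave duality gives

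$$G=\inf_{\lambda>0}\Big\{\lambda+\int_\lambda^\infty\frac{Y(s)}s\,ds\Big\}=\int_0^\infty\min\Big\{1,\frac{Y(\lambda)}\lambda\Big\}\,d\lambda.\tag{3}$$

The second equality holds because $Y(s)/s$ is nonincreasing. The optimal powers are found by sorting in $O(N\log N)$ operations.

#### 5.3.2 The First Stage Problem

Proposition 1 of [1] asserts that the optimal sensing set is a prefix in decreasing order of the index $\omega h_i\exp(-c_i/a)$. This fails because the water level depends on the chosen set.

For example, take two channels and a sensor that always reports "usable", so that $p=1$ and $a=\omega$. Let $h=(1/2,2)$ and $c=(0,\omega\ln3)$. The indices are $\omega/2$ and $2\omega/3$. All three prefixes $\emptyset$, $\{2\}$ and $\{1,2\}$ have value zero, whereas $\{1\}$ has value $\omega\ln(3/2)$. By continuity, the failure persists for nearby informative sensors.

We give two replacements for the threshold rule.

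**Proposition 1 (Fast solver).** *There is a randomized $1.1$-solver that uses $O(NK\log N)$ operations.*

*Proof.* Let
$$g(\lambda)=\lambda+\sum_i\max_k\{p_{ik}\psi_{ik}(\lambda)-c_{ik}\}.$$
By (3), $g(\lambda)\ge F^*$ for all $\lambda>0$. Let $\mathbf k(\lambda)$ attain the maxima, and let $m(\lambda)$ be the value of $\mu(\lambda)$ for that plan.

Start with $\lambda_-=0.1$ and $\lambda_+=N$. If $m(\lambda_-)\le\lambda_-$, set $(\theta_-,\theta_+)=(1,0)$. Otherwise, bisect on $\ln\lambda$, keeping $m(\lambda_-)>\lambda_-$ and $m(\lambda_+)\le\lambda_+$, until $\ln(\lambda_+/\lambda_-)\le0.1/N$. This takes $O(\log N)$ steps. Then choose probabilities $\theta_\pm$ with $\sum_\pm\theta_\pm(m(\lambda_\pm)-\lambda_\pm)=0$.

Each channel independently draws $\lambda_i=\lambda_\pm$ with probability $\theta_\pm$ and takes option $k_i(\lambda_i)$. Suppress the option indices, and put $y_i=y_i(\lambda_i)$, $Y=\sum_i\xi_iy_i$ and $\bar m=\mathbb EY$.

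Water-filling does at least as well as the feasible powers $P_i=\xi_iy_i/Y$. For $y_i>0$, the function $x\mapsto u_i(e^x)$ is convex and has slope $y_i$ at $e^x=y_i/\lambda_i$. Hence, when $\xi_iy_i>0$,

$$u_i(y_i/Y)\ge\psi_i(\lambda_i)+y_i+y_i\ln(\lambda_i/Y).$$

Channels with $y_i=0$ have $\psi_i(\lambda_i)=0$. Since $Y$ is a sum of independent $[0,1]$ variables,

$$\mathbb E[Y\ln(Y/\bar m)]\le\mathbb E[Y(Y/\bar m-1)]=\operatorname{Var}(Y)/\bar m\le1.$$

If $\bar m=0$, the logarithmic terms are read as zero. Summing over the channels gives

$$\mathbb EF\ge\sum_\pm\theta_\pm g(\lambda_\pm)+\Big(\bar m-\sum_\pm\theta_\pm\lambda_\pm\Big)+\bar m\ln\frac{\lambda_-}{\bar m}-1.$$

Without bisection, the two middle terms are at least $-0.1$ and $0$. With bisection, the first is zero, and the second is at least $-0.1$ because $\bar m\le\lambda_+\le N$. Return $v=\sum_\pm\theta_\pm g(\lambda_\pm)-1.1$. ∎

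**Proposition 2 (Approximation scheme).** *For every $\delta\in(0,1]$, there is a deterministic $\delta$-solver with running time $\mathrm{poly}(I)\,2^{\mathrm{poly}(1/\delta)}$, where $I$ is the input length of (2).*

The proof is in Appendix B. When the power price is low, a few values of the Laplace transform of $Y$ determine the nonlinear part of $F$. When it is high, only a short interval of prices matters, and $Y$ is nearly normal there.

### 5.4 Performance of the A-PMC Policy

**Theorem 1.** *In the model of Section 3, for any $V>0$, the A-PMC policy with a $\delta$-solver has the following properties.*

*(a) The stability and collision constraints hold. For all $t$ and $i$,*
$$Q(t)\le Q_{\max},\qquad Z_i(t)\le\kappa\rho Q_{\max}+1.$$

*(b) For every horizon $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb ER(t)\ge R^*-\frac{(1+4\tau)D+\delta Q_{\max}}V.$$

*(c) A slot takes $O(NK\log N)$ operations for $\delta=1.1$, and $\mathrm{poly}(I)\,2^{\mathrm{poly}(1/\delta)}$ operations for any $\delta\in(0,1]$.*

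The proof is in Appendix A. For $V\ge1$, the choice $\delta=1/V$ gives the $[O(1/V),O(V)]$ tradeoff in time $\mathrm{poly}(I)\,2^{\mathrm{poly}(V)}$.

With exact selection and $\tau=0$, the gap proved in [1] is $D/V$. The fast solver stays within twice this bound whenever $1.1Q_{\max}\le D$. If $r_{\max}$ and $A_{\max}$ are of order $N$, that covers $V$ up to order $N^2/q_{\max}$.

We next show that exponential dependence on a power of $V$ cannot be avoided. Let the size $\mathcal S$ of an instance be its encoding length plus $r_{\max}+A_{\max}+q_{\max}+\kappa$. The randomized ETH states that 3-SAT on $n$ variables needs randomized time $2^{\Omega(n)}$.

**Theorem 2.** *Consider single-queue instances with constant $\phi(t)$, one sensing technology, and a common idle probability. Suppose a policy, run on a probabilistic Turing machine, satisfies on all such instances and for all $V,T\ge1$*

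$$Q(T),\,Z_i(T)\le\mathrm{poly}(\mathcal S,V),\qquad\frac1T\sum_{t<T}\mathbb ER(t)\ge R^*-\frac{\mathrm{poly}(\mathcal S)}V-\frac{\mathrm{poly}(\mathcal S,V)}T.$$

*(a) If its initialization and each slot take time $\mathrm{poly}(\mathcal S,V)$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*(b) Under the randomized ETH, there is $c>0$, depending only on the displayed polynomials, such that these times cannot be bounded by $\mathrm{poly}(\mathcal S)\,2^{V^c}$.*

The proof is in Appendix C. The finite-horizon condition is needed, since otherwise a policy could spread an exhaustive search over an exponentially long transient.

### 5.5 Extension: Markovian Primary Activities

Suppose the primary activities are independent stationary two-state Markov chains with known, possibly different, transition matrices. As in [1, Section 5.5], their states in slot $t-1$ are part of $\phi(t)$. The remaining components of $\phi(t)$ are i.i.d. and independent of the chains.

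If all second eigenvalues have modulus at most $\varrho<1$, we may take $d_s=\min\{1,N\varrho^s\}$. Theorem 1 then applies with $\tau\le1+(1+\ln N)/(1-\varrho)$, and its running times are unchanged.

## 6 Heterogeneous Users

Now let there be $J$ queues $Q_j$. Each has its own price, demand and gains $h_{ij}$, subject to the bounds of Section 3. Usable channels are assigned to queues after sensing. The policy prices each queue separately and normalizes (2) by $\hat Q=\max_jQ_j$, so that

$$u_{ikj}(P)=(Q_j/\hat Q)\,\omega_{ik}\ln(1+h_{ij}P).$$

**Theorem 3.** *Replace $r_{\max}^2+A_{\max}^2$ in $D$ by $J(r_{\max}^2+A_{\max}^2)$. Parts (a) and (b) of Theorem 1 hold for the $J$-queue system in each of these cases.*

*(i) Each channel serves at most one queue per slot and $\delta=1.1$. A slot takes $O(NKJ\log N)$ operations.*

*(ii) Queues may time-share a channel within a slot and $\delta\in(0,1]$. A slot takes $\mathrm{poly}(I)\,2^{\mathrm{poly}(1/\delta)}$ operations.*

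*Proof.* Define $\psi_{ikj}$ from $u_{ikj}$ as before, and let $\psi_{ik}=\max_j\psi_{ikj}$.

In case (i), weak duality still gives $g(\lambda)\ge F^*$. Apply the proof of Proposition 1 with the pairs $(k,j)$ as options, and keep the chosen assignment in the second stage.

In case (ii), the second stage is a concave program with value $\inf_\lambda\{\lambda+\sum_i\xi_i\psi_{ik_i}(\lambda)\}$. Each $\psi_{ikj}(e^x)$ is convex in $x$, has slopes in $[-1,0]$, and vanishes for large $x$. The maximum over $j$ inherits these properties. Thus $\psi_{ik}(\lambda)=\int_\lambda^\infty y_{ik}(s)\,ds/s$ for a nonincreasing $y_{ik}$ with values in $[0,1]$, and (3) holds. Appendix B uses nothing else about the rates. Solve each stage to accuracy $\delta/2$.

In both cases, Appendix A applies with the queue terms summed over $j$. ∎

## 7 Conclusion

The single-queue guarantee of [1] can be attained in time polynomial in the network size and exponential in a power of $V$. For its finite-horizon form, such a dependence is necessary under the randomized ETH. The power in our upper bound is large and does not match the lower bound, so the nearly linear solver is the one suited to implementation. For heterogeneous users with exclusive assignment, we have proved only the 1.1-nat guarantee.

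## Appendix A: Proof of Theorem 1

*Part (a).* Traffic is admitted only when $Q<Vq_{\max}$, and then $Q$ grows by at most $A_{\max}$. A collision on channel $i$ can occur only when $Z_i\le\kappa\rho Q_{\max}$, and then $Z_i$ grows by at most one. Induction gives both bounds. The collision constraint follows from $\sum_{t<T}X_i(t)\le\eta_iT+Z_i(T)$.

*Part (b).* A deleted option has $c_{ik}\ge\kappa\rho b_{ik}\ge\rho a_{ik}$. Replacing it by skipping lowers $\mathbb EG$ by at most $p_{ik}\omega_{ik}\rho=\rho a_{ik}$. So deletion does not change $F^*$. Given the past and $\phi(t)$, the policy therefore minimizes the mean of $U(t)$ to within $\delta Q_{\max}$.

A *stationary rule* chooses a random decision from $\phi$ alone, including a map from $\xi$ to powers. Let $w_0(\phi)$, $w_i(\phi)$ and $w_R(\phi)$ be its conditional means of $OA-r$, $X_i-\eta_i$ and $R$. For every $\varepsilon>0$, some rule has $\pi$-averages

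$$\bar w_0\le\varepsilon,\qquad\bar w_i\le\varepsilon,\qquad\bar w_R\ge R^*-\varepsilon.$$

To see this, take a nearly optimal feasible policy. Stability and bounded increments imply $\mathbb EQ(T)/T\to0$, and $\sum_{t<T}(OA-r)\le Q(T)$. Thus its averages over a suitable horizon satisfy the three inequalities. Take as the rule the conditional law of its decision, given the state, in a uniformly random slot of that horizon.

Comparing A-PMC with this rule gives

$$\mathbb EU(t)\le\mathbb E\Big[Q(t)w_0(\phi(t))+\sum_iZ_i(t)w_i(\phi(t))\Big]-V\bar w_R+\delta Q_{\max}.$$

Write $Q(t)=\sum_{s=1}^t(Q(s)-Q(s-1))$. The $s$th increment is determined before slot $s$. Its magnitude and the oscillation of $w_0$ are both at most $r_{\max}+A_{\max}$. Therefore

$$\mathbb E\big[Q(t)(w_0(\phi(t))-\bar w_0)\big]\le(r_{\max}+A_{\max})^2\sum_{s=1}^td_{t-s}\le2\tau(r_{\max}^2+A_{\max}^2).$$

The corresponding term for each $Z_i$ is at most $\tau$, so these terms total at most $4\tau D$. Since the queues are bounded, we may let $\varepsilon\to0$ to obtain

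$$\mathbb EU(t)\le4\tau D-VR^*+\delta Q_{\max}.$$

Sum (1) over $t<T$ and use $L(T)\ge0=L(0)$.

*Part (c)* is Propositions 1 and 2. ∎

## Appendix B: Proof of Proposition 2

Let $n$ be a sufficiently large integer, $\varepsilon=1/n$ and $M_0=n^8$. All implied constants in this appendix are absolute. Stars refer to an optimal plan $\mathbf k^*$.

We give two procedures, each producing plans with estimates $\hat F\le F+O(\varepsilon)$. At least one of them produces an estimate $\hat F\ge F^*-O(\varepsilon)$. The solver runs both and takes the plan with the largest estimate. It returns that estimate minus a constant multiple of $\varepsilon$, with $n=\Theta(1/\delta)$.

Define the additive score $s_x(\mathbf k)=\sum_i(p_{ik_i}\psi_{ik_i}(x)-c_{ik_i})$. By (3), for every $x>0$,

$$F=s_x+\int_0^x\mathbb E\min\{1,Y(\lambda)/\lambda\}\,d\lambda-\int_x^\infty\mathbb E\big(Y(\lambda)/\lambda-1\big)^+d\lambda.\tag{4}$$

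Write $z_+^2=(z^+)^2$. Since $Y$ is nonincreasing,

$$\int_x^\infty\Big(\frac{Y(\lambda)}\lambda-1\Big)^+d\lambda\le\frac{(Y(x)-x)_+^2}{2x},\qquad\int_0^x\Big(1-\frac{Y(\lambda)}\lambda\Big)^+d\lambda\le\frac{(x-Y(x))_+^2}x.\tag{5}$$

### B.1 Low Price: $\mu^*(M_0)\le M_0$

**Lemma 1.** *Give each option a score and a vector in $[0,\infty)^m$, both added over the channels of a plan. Let $v(\mathbf k)$ be the vector of plan $\mathbf k$, and let $\zeta\in(0,1/2)$. In time $\mathrm{poly}(N,K)(m/\zeta)^{O(m)}$ one can list plans with the following property. For every $\mathbf k$, some listed $\mathbf k'$ has at least the score of $\mathbf k$ and satisfies $|e^{-v_l(\mathbf k')}-e^{-v_l(\mathbf k)}|\le\zeta$ for all $l$.*

*Proof.* Let $\gamma=\zeta/3$. Replace each coordinate $z$ of each option by $\min\{z,\ln(1/\gamma)\}+\gamma/N$. This changes every $e^{-v_l(\mathbf k)}$ by at most $\gamma$. All nonempty partial sums now lie in $[\gamma/N,\,N(1+\ln(1/\gamma))]$.

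Put the channels at the leaves of a binary tree of height $H=\lceil\log_2N\rceil$. Each leaf lists all its options. At an internal node, combine all pairs from the children's lists. Divide each coordinate into geometric intervals of ratio $e^{\gamma/H}$, and keep one highest-scoring combination in each resulting cell.

By induction, every plan has a representative at the root with no smaller score and with coordinates within a factor $e^{\pm\gamma}$. Since $|e^{-z}-e^{-z'}|\le|\ln z-\ln z'|$, the total error is at most $3\gamma$.

There are $(H/\zeta)^{O(m)}$ cells. The inequality $(\ln N)^x\le x^xN$ gives the running time. ∎

Set $\Lambda=nM_0^2$, and call a plan *admissible* if $\mu(\Lambda)\le2M_0$. Apply (4) with $x=\Lambda$. For an admissible plan, (5) bounds the last term by $(\mu(\Lambda)^2+\mu(\Lambda))/(2\Lambda)\le3\varepsilon$. The first integrand is monotone with values in $[0,1]$. Its Riemann sum at $\lambda_j=j\varepsilon$, $1\le j\le n\Lambda$, therefore has error at most $\varepsilon$.

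The function $z\mapsto\min\{1,-\ln z\}$ is $e$-Lipschitz on $[0,1]$. Its Bernstein polynomial $\sum_l\alpha_lz^l$ of degree $d=(n\Lambda)^2$ has error at most $e/(2\sqrt d)$, and $\sum_l|\alpha_l|\le3^d$. Substitute $z=e^{-Y(\lambda_j)/\lambda_j}$. For every admissible plan,

$$\hat F=s_\Lambda+\varepsilon\sum_{j=1}^{n\Lambda}\sum_{l=0}^d\alpha_l\,\mathbb E\,e^{-lY(\lambda_j)/\lambda_j}\quad\text{satisfies}\quad|\hat F-F|=O(\varepsilon).$$

By independence, each $-\ln\mathbb Ee^{-lY(\lambda_j)/\lambda_j}$ is a sum of nonnegative terms over the channels. Apply Lemma 1 with these coordinates, the extra coordinate $\mu(\Lambda)/M_0$, the score $s_\Lambda$, and $\zeta=\varepsilon3^{-d}/\Lambda$. Output the admissible listed plans.

If $\mu^*(M_0)\le M_0$, the representative of $\mathbf k^*$ is admissible, because $e^{-1}-\zeta>e^{-2}$. Its estimate is at least $\hat F(\mathbf k^*)-\varepsilon$. Both $m$ and $\ln(1/\zeta)$ are polynomial in $n$, which gives the required running time.

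### B.2 High Price: $\mu^*(M_0)>M_0$

Since $\mu^*\le N$, there is a multiple $M$ of $\varepsilon$ in $[M_0,N]$ with $\mu^*(M)\ge M$ and $\mu^*(M')\le M'$, where $M'=M+\varepsilon$. We try every multiple in this range. For a given plan, define

$$x(\lambda)=\lambda-\mu(\lambda),\quad f(\lambda)=\mathbb E(\lambda-Y(\lambda))^+\qquad(\lambda\le M),$$
$$x(\lambda)=\mu(\lambda)-\lambda,\quad f(\lambda)=\mathbb E(Y(\lambda)-\lambda)^+\qquad(\lambda\ge M').$$

Equation (4) at $M'$ becomes

$$F=s_{M'}+M-\int_0^M\frac{f(\lambda)}\lambda d\lambda-\int_{M'}^\infty\frac{f(\lambda)}\lambda d\lambda+O(\varepsilon).$$

*Step 1: reduction to finitely many prices.* Call a plan *centered* if $x(M)\le\sqrt M$ and $x(M')\le\sqrt M$. We use the Chernoff bounds

$$\Pr(Y\le a-t)\le e^{-t^2/(2a)}\ \ (a\le\mathbb EY),\qquad\Pr(Y\ge a+t)\le e^{-t^2/(2a+t)}\ \ (a\ge\mathbb EY).$$

For a centered plan, they show that $(M-Y(M))/\sqrt M$ and $(Y(M')-M')/\sqrt M$ each exceed $z\ge0$ with probability $O(e^{-z/4})$. In particular, $f(M)$ and $f(M')$ are $O(\sqrt M)$.

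Note that $n\sqrt M\le M/2$. By (5), monotonicity of $Y$ and these tail bounds, the prices outside $[M-n\sqrt M,\ M'+n\sqrt M]$ contribute $O(e^{-n/4})$ to the integrals.

Let $\Delta=\varepsilon\sqrt M$. The *nodes* are $M-j\Delta$ and $M'+j\Delta$ for $1\le j\le n^2$. The function $f(\lambda)/\lambda$ is nondecreasing up to $M$ and nonincreasing from $M'$, so it is $O(1/\sqrt M)$ on both sides. Riemann sums therefore give, for centered plans,

$$F=s_{M'}+M-\sum_{\text{nodes}}\frac\Delta\lambda f(\lambda)+O(\varepsilon).\tag{6}$$

The weights $\Delta/\lambda$ sum to at most $4n/\sqrt M$. Put $\zeta=\varepsilon^2\sqrt M\ge n^2$. An error of $O(\zeta)$ at each node then changes (6) by $O(\varepsilon)$.

*Step 2: normal approximation.* Goldstein [19] proved that a sum of independent mean-zero variables $B_i$ with total variance $\sigma^2>0$ is within Wasserstein-1 distance $\sigma^{-2}\sum_i\mathbb E|B_i|^3$ of $\mathcal N(0,\sigma^2)$. This distance is at most one when all $|B_i|\le1$.

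Let $\Gamma(x,\sigma)=\mathbb E(x+\sigma\mathcal N)^+$, with $\mathcal N$ standard normal. Then

$$|f(\lambda)-\Gamma(x(\lambda),\sigma(\lambda))|\le1,\tag{7}$$

which is trivial when $\sigma(\lambda)=0$. The function $\Gamma$ is nondecreasing and 1-Lipschitz in each argument.

*Step 3: linear programs.* A *guess* makes one of two choices at each node.

- It gives multiples $\hat x\in[-n\sqrt M,0]$ and $\hat\sigma\in[0,2\sqrt M]$ of $\zeta$. We impose $x(\lambda)\le\hat x$ and $\sigma^2(\lambda)\le\hat\sigma^2$, and set $\hat f=\Gamma(\hat x,\hat\sigma)$.
- It declares the node *saturated*, which is allowed only for $\lambda<M$. We impose $\mu(\lambda)\ge2M$ and set $\hat f=0$.

We also impose $x(M)\le0$ and $x(M')\le0$. There are $n^{O(n^2)}$ guesses. Each has $m\le4n^2+2$ constraints, which are linear in the option indicators with coefficients in $[0,1]$, up to an overall sign.

Relax the indicators of each channel to a probability vector, and maximize $s_{M'}$. If the program is feasible, a basic optimal solution has at most $N+m$ positive variables, so at most $m$ channels are fractional. Give each of these the highest-scoring option in its support. The score does not fall, and each constraint is violated by at most $m$. Output this plan with the estimate

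$$\hat F=(\text{LP value})+M-\sum_{\text{nodes}}\frac\Delta\lambda\hat f.$$

The rounded plan is centered, since $m\le\sqrt M$. At unsaturated nodes, (7) and $m=O(\zeta)$ give $f\le\hat f+O(\zeta)$. At saturated nodes, $\mu\ge3M/2$ gives $f\le Me^{-M/12}=O(1)$. Hence (6) yields $\hat F\le F+O(\varepsilon)$.

*Step 4: the correct guess.* Take the correct $M$, so that $\mathbf k^*$ is centered and $x^*\le0$ at every node. Saturate the nodes with $\mu^*\ge2M$, all of which lie below $M$. At the other nodes $\sigma^*\le\sqrt{2M}$, and we round $\sigma^*$ and $\max\{x^*,-n\sqrt M\}$ up to multiples of $\zeta$.

The plan $\mathbf k^*$ is feasible for this guess. Also, $\Gamma(-n\sqrt M,\sigma^*)\le\sqrt{2M}\,e^{-n^2/4}=O(\zeta)$ at unsaturated nodes. Together with (7), this gives $\hat f\le f^*+O(\zeta)$ at every node. By (6), $\hat F\ge F^*-O(\varepsilon)$.

Finally, both procedures tolerate rounding of scores and coefficients to precision $2^{-\mathrm{poly}(n)}/N$, if each imposed LP constraint is relaxed by one. The programs then have rational data of polynomial length. For (2), the time bound thus also holds for bit operations. ∎

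## Appendix C: Proof of Theorem 2

We reduce from MAX-CUT on a graph with vertices $1,\dots,n$ and edge set $E$. The idea is to make sensing channels rarely usable, so that only pairs of them interact. Leased channels then shape the interactions to match the graph.

Here $O_n(x)$ denotes a quantity bounded by $x$ times a fixed polynomial in $n$. The integer $W$ is a sufficiently large fixed power of $n$.

### C.1 The Instance

Let $z_v=4(v+2nv^2)$ and $z_{\max}=\max_vz_v$. These labels form a Sidon set of the usual Erdős–Turán type: $z_u+z_v$ determines $u+v$ and $u^2+v^2$, hence $\{u,v\}$.

Each vertex $v$ has one main sensing channel with label $z_v$. It also has three auxiliary ones with labels $z_v+2z_{\max}$, $z_v+2z_{\max}$ and $z_v+4z_{\max}$. Call $z_u+z_v$ an *edge sum* if $uv\in E$. Only the two main channels of an edge have labels adding to its edge sum.

For integers $0\le l\le10z_{\max}$, set $m_l=3$, except that

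$$(m_{t-1},m_t,m_{t+1},m_{t+2})=(2,6,0,4)\quad\text{for each edge sum }t.$$

These blocks are disjoint, and their deviations $(-1,3,-3,1)$ from 3 annihilate quadratics. So for each multiple $s$ of 4 in $[0,10z_{\max}]$,

$$\sum_lm_l(s-l)_+^2=s^3+\tfrac32s^2+\tfrac12s-\mathbf 1\{s\text{ is an edge sum}\}.\tag{8}$$

We use the power budget $W/2$ and describe channels by their noise levels $\nu=1/h$.

- The leasing band has $W-1$ channels with $\nu=1/2$, and $m_l$ channels with $\nu=1+l/W^2$ for each $l$.
- Sensing channel $i$ has $\nu_i=1/4+z_i/W$.
- With $p=W^{-6}$, let $p_0=p/2$, $P_{fa}=0$ and $P_{md}=p/(2-p)$. Thus $a=b=p/2$ and $\omega=1/2$. Set $\eta_i=p/4$.
- All costs are zero. Demand is $2W$ at prices up to 1, and zero at higher prices.

We may take $r_{\max}=A_{\max}=2W$, so $\mathcal S=\mathrm{poly}(n)$.

### C.2 Reduction to a Static Problem

Let $R^\circ$ be the largest expected rate over random sensing sets that contain each channel with probability at most $1/2$. Using such a set, and admitting traffic at random at a slightly lower rate, shows $R^*\ge R^\circ$.

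Conversely, take any policy, and let $x_i$ be its expected frequency of sensing channel $i$ over $T$ slots. Its revenue is at most $Q(T)+\sum_{t<T}r(t)$. Randomly deleting channels to bring these frequencies down to $1/2$ changes the sensing set with probability at most $\sum_i(x_i-1/2)^+$. Hence

$$\frac1T\sum_{t<T}\mathbb ER(t)\le R^\circ+\frac{\mathbb EQ(T)}T+2W\sum_i\big(x_i-\tfrac12\big)^+,\qquad x_i-\tfrac12\le\frac{2\,\mathbb EZ_i(T)}{pT}.\tag{9}$$

A feasible policy has $\limsup_T x_i\le1/2$ and $\mathbb EQ(T)/T\to0$. Therefore $R^*=R^\circ$. Extra channels never lower the rate, so we may lease everything and make all sensing marginals exactly $1/2$.

Let $G(B)$ be the water-filling value when the set $B$ of sensing channels is reported usable. Define

$$H_{ij}=G(\{i,j\})-G(\{i\})-G(\{j\})+G(\emptyset),$$

where $H_{ii}$ uses two copies of channel $i$. By multilinear expansion, sensing a set $S$ gives expected rate

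$$G(\emptyset)+p\sum_{i\in S}\big(G(\{i\})-G(\emptyset)\big)+p^2\sum_{i<j\in S}H_{ij}+O_n(Wp^3).$$

The remainder bound holds because each coefficient of order $k$ has magnitude at most $2^kr_{\max}$.

Write $\mathbf 1\{i\in S\}=(1+\chi_i)/2$. The marginal conditions become $\mathbb E\chi_i=0$, and any sign vector mixed equally with its negative satisfies them. Thus

$$R^*=R_0+\frac{p^2}8\Big(\max_{\chi\in\{\pm1\}^{4n}}\chi^{\top}H\chi+O_n(W^{-5})\Big),\tag{10}$$

where

$$R_0=G(\emptyset)+\frac p2\sum_i\big(G(\{i\})-G(\emptyset)\big)+\frac{p^2}4\sum_{i<j}H_{ij}-\frac{p^2}8\sum_iH_{ii}.$$

The number $R_0$ can be computed to any inverse polynomial accuracy in polynomial time.

### C.3 Two Estimates of the Interactions

At water level $w=1/\lambda$, a leased channel demands power $(w-\nu)^+$. A sensing channel demands $(w/2-\nu_i)^+$.

*Fine estimate.* Suppose exactly $i$ and $j$ are reported usable, and let $s=z_i+z_j$. Writing $w=1+y/W^2$, the budget equation is

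$$y+W^{-1}\sum_lm_l(y-l)^+=s.$$

So $0\le y\le s$ and $y=s-W^{-1}\sum_lm_l(s-l)^++O_n(W^{-2})$.

Both sensing channels receive power. The dual formula therefore gives $G(\{i,j\})=-\frac12\ln\nu_i-\frac12\ln\nu_j+\Phi(s)$, where $s$ enters the dual objective defining $\Phi$ only through $\lambda s/W$. Treating $s$ as a real variable, the envelope theorem gives

$$\Phi'(s)=\frac1{Ww}=\frac1W-\frac y{W^3}+O_n(W^{-5}).$$

Integrating,

$$\Phi(s)=\Phi(0)+\frac sW-\frac{s^2}{2W^3}+\frac1{2W^4}\sum_lm_l(s-l)_+^2+O_n(W^{-5}).\tag{11}$$

*Coarse estimate.* By (3), $G(B)$ is the integral of $\min\{W/2,\text{ total demand at }w\}$ against $dw/w^2$. The four integrands in $H_{ij}$ cancel for $w\le1$, where no total demand exceeds the budget. They also cancel for $w\ge1+1/W$, where the leased channels alone exceed it.

For $w=1+x/W$ with $0\le x\le1$, the leased demand minus the budget is $x-1/2+O_n(1/W)$. Each sensing channel demands $1/4+O_n(1/W)$. Hence

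$$H_{ij}=\frac1W\int_0^1\Big[2\big(\tfrac14-x\big)^+-\big(\tfrac12-x\big)^+\Big]dx+O_n(W^{-2})=-\frac1{16W}+O_n(W^{-2}).\tag{12}$$

### C.4 Recovering the Maximum Cut

Let $\beta_r=\sum_i\chi_iz_i^r$. If $\beta_0\ne0$, then (12) gives $\chi^\top H\chi\le-1/(32W)$.

If $\beta_0=0$, all terms of $H_{ij}$ that depend on at most one index cancel. Equations (8) and (11) then give

$$\chi^\top H\chi=-\frac{\beta_1^2}{W^3}+\frac{6\beta_1\beta_2+3\beta_1^2}{2W^4}-\frac1{W^4}\sum_{uv\in E}\chi_u\chi_v+O_n(W^{-5}).$$

Since $\beta_1$ is an integer, this is at most $-1/(2W^3)$ when $\beta_1\ne0$.

Any signs on the main channels extend to a vector with $\beta_0=\beta_1=0$: give the auxiliary channels of $v$ the signs $-\chi_v,-\chi_v,\chi_v$. For large $W$, the maximum in (10) is therefore attained with $\beta_0=\beta_1=0$, and

$$R^*=R_0+\frac{2\,\mathrm{maxcut}-|E|+O_n(1/W)}{8W^{16}}.$$

An estimate of $R^*-R_0$ within $W^{-16}/16$ thus determines the maximum cut.

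Now take a policy as in the theorem. Choose $V$, and then $T$, as sufficiently large polynomials in $n$. Its assumed guarantee and (9) place its expected average profit within $W^{-16}/64$ of $R^*$. Per-slot profit lies in $[0,2W]$. By Hoeffding's inequality, polynomially many independent simulations estimate this expectation within $W^{-16}/64$ with probability at least $2/3$.

If each slot takes polynomial time, this puts MAX-CUT in $\mathsf{BPP}$, which proves (a).

For (b), first reduce a 3-SAT formula on $n'$ variables to MAX-CUT in polynomial time. Then $V\le(n')^C$ for a constant $C$. With $c=1/(2C)$, the simulation would decide the formula in randomized time $\mathrm{poly}(n')\,2^{\sqrt{n'}}$, contradicting the randomized ETH. ∎
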